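# An exponential separation between two proximal line searches on Gaussian ℓ₂-ℓ₁ problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A proximal gradient method can backtrack along the proximal arc, as SpaRSA does, or along the segment to one proximal point, as the method of Huang and Liu does. We show that the two searches can differ exponentially in their dependence on the regularization parameter $\tau$. Consider the ℓ₂-ℓ₁ problem with a Gaussian matrix and a $\pm1$ spike signal, with proportional dimensions strictly inside the Donoho-Tanner recovery region. With probability tending to one, monotone direction search reaches root mean square error $O(\tau)$ in $O(\log(1/\tau)\log\log(1/\tau))$ iterations, provided that the Barzilai-Borwein value and the backtracking factor are both replaced by a suitable multiple of $\tau$. Postponing the first trial of the unit step gives $O(\log(1/\tau))$. Neither continuation nor momentum is used, and the constants are independent of the dimension. In contrast, take noiseless data and the least-norm starting point, and let the dimension grow with a small $\tau$ fixed. Then every safeguarded arc search, whatever its stepsize rule, needs $\Omega(\tau^{-1/2})$ iterations to halve the error if it is monotone, and $\Omega(\tau^{-1/3})$ if it only stays in the initial level set. The upper bound extends to Lipschitz convex regularizers under explicit conditioning, sharpness and nondegeneracy assumptions.

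**Keywords** Proximal gradient method · Line search · Continuation · Lower complexity bound · ℓ₂-ℓ₁ minimization

## 1 Introduction

We are concerned with the composite problem

$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+\tau\psi(x),\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{1}$$

where $A\in\mathbb R^{m\times n}$, $m<n$, $\tau>0$ and $\psi$ is convex. The main example is the ℓ₂-ℓ₁ problem of sparse reconstruction, in which $\psi(x)=\|x\|_1$. Proximal gradient methods for (1) are built on the point

$$p_\alpha(x)=\arg\min_z\Big\{\langle\nabla f(x),z-x\rangle+\frac\alpha2\|z-x\|^2+\tau\psi(z)\Big\}. \tag{2}$$

There are two standard ways to combine (2) with a line search. An *arc search* sets $x^{k+1}=p_{\alpha_k}(x^k)$ and adjusts $\alpha_k$. A *direction search* fixes $\alpha_k$ and adjusts $\lambda_k\in(0,1]$ in

$$x^{k+1}=x^k+\lambda_kd^k,\qquad d^k=p_{\alpha_k}(x^k)-x^k. \tag{3}$$

Bertsekas [6] introduced the Armijo arc search for gradient projection. Birgin et al. [7] studied both searches, and Tseng and Yun [24] used (3) for composite problems. Wright et al. [26] combined the arc search with the Barzilai-Borwein (BB) stepsize [3] and the nonmonotone test of [15] to obtain SpaRSA. Huang and Liu [18] did the same with the direction search, which needs only one subproblem per iteration. The rates proved for these two methods have the same form [16, 18].

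Both methods slow down as $\tau$ decreases. In the Gaussian experiment of [18], dividing $\tau$ by 100 raises the iteration count from about 29 to about 953. The usual remedy is continuation [17], which solves a sequence of problems with decreasing $\tau$. Xiao and Zhang [27] proved that continuation has a cost logarithmic in $1/\tau$ under restricted eigenvalue conditions. Linear rates for sparse recovery are also known for message passing [4, 12], gradient projection with a known radius [22], restarted primal-dual methods [10] and the linearized Bregman method [20, 28]. Each of these changes the problem or the form of the iteration.

If only the stepsizes are changed, the known gains on general convex problems are polynomial. Bok and Altschuler [8] obtained the rate $k^{-\log_2(1+\sqrt2)}$ for proximal gradient steps, and Jeong and Hong [19] proved that no predetermined schedule improves this exponent. Oymak [21] obtained a much larger gain for smooth problems with a bimodal spectrum, by inserting occasional long steps without a descent requirement.

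In this paper we show that the choice between the two searches decides whether continuation is needed. We prove the following for Gaussian matrices and $\pm1$ spike signals strictly inside the Donoho-Tanner region [13], with probability tending to one as $n\to\infty$.

- Monotone direction search with a constant $\alpha$ proportional to $\tau$ reaches $\|x^k-\bar x\|\le C\tau\sqrt n$ in $O(\log(1/\tau))$ iterations, where $\bar x$ is the signal. Ordinary backtracking with factor $\alpha$ costs an additional factor $\log\log(1/\tau)$. Noise of norm $O(\tau\sqrt n)$ is allowed (Theorem 2).
- For noiseless data, the least-norm starting point and fixed small $\tau$, a safeguarded arc search that stays in the initial level set needs $\Omega(\tau^{-1/3})$ iterations to halve the error. A monotone one needs $\Omega(\tau^{-1/2})$. The stepsizes may be chosen with full knowledge of $A$ and $\bar x$ (Theorem 3).

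The second result covers SpaRSA with any memory, and the first applies to the same instances and the same starting point. We know of no earlier superpolynomial separation between the two searches.

The reason for the gap is that a direction search can look far ahead while moving very little. With $\alpha$ and $\lambda$ both small, the residual stores a Lagrange multiplier, and (3) carries out a perturbed linearized Bregman iteration. Once that iteration has converged, one unit step reaches the solution. An arc search must move to every point that it uses, and the sign changes on the way spoil the residual.

Section 2 describes the method. Section 3 proves the upper bound, first for general regularizers and then for the Gaussian model. Section 4 proves the lower bound.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\phi^*$ for the optimal value of (1). The orthogonal projector onto the row space of $A$ is $P$, and $Q=I-P$. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$.

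## 2 Algorithm

We scale the problem so that $\|A\|\le1$. Fix a threshold $\theta>\tau$ and put $\alpha=\tau/\theta$. We use (3) with $\alpha_k=\alpha$ and the monotone test

$$\phi(x^k+\lambda d^k)\le\phi(x^k)-\frac\gamma2\lambda\alpha\|d^k\|^2,\qquad \gamma\in(0,1). \tag{4}$$

> **Algorithm 1** Direction search with a fixed threshold
>
> Choose $\theta>\tau$, $\gamma\in(0,1)$, an integer $N_0\ge0$ and a point $x^0$. Set $\alpha=\tau/\theta$. For $k=0,1,\dots$:
>
> 1. Compute $d^k=p_\alpha(x^k)-x^k$.
> 2. If $k\ge N_0$ and $\lambda=1$ satisfies (4), set $\lambda_k=1$ (a *unit step*). Otherwise set $\lambda_k=\alpha$ (a *short step*).
> 3. Set $x^{k+1}=x^k+\lambda_kd^k$.

*Remark 1* With $N_0=0$, Algorithm 1 is the monotone method of [18] in which the BB value and the backtracking factor are both replaced by $\alpha$. Indeed, Lemma 1 shows that the second trial is always accepted. An iteration costs one subproblem, one product with $A$ and one with $A^T$. Unlike [18], we use an upper bound for $\|A\|$.

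For an iterate $x$, define

$$y=\frac{b-Ax}{\tau},\qquad v=x-\frac{\nabla f(x)}\alpha=x+\theta A^Ty,\qquad p=p_\alpha(x),\qquad s=\frac{v-p}{\theta}.$$

Then $p=\operatorname{prox}_{\theta\psi}(v)$, $s\in\partial\psi(p)$ and

$$d=p-x=\theta(A^Ty-s). \tag{5}$$

**Lemma 1** *The value $\lambda=\alpha$ satisfies (4). A short step gives*

$$x^+=x+\tau(A^Ty-s),\qquad y^+=(I-AA^T)y+As,\qquad v^+=v-A^T(Ap-b)-\tau s. \tag{6}$$

*Proof* Since $\tau s=-\nabla f(x)-\alpha d$, the subgradient inequality gives

$$\langle\nabla f(x),d\rangle+\tau\psi(p)-\tau\psi(x)\le-\alpha\|d\|^2.$$

By convexity of $\psi$, we have $\phi(x+\lambda d)\le\phi(x)-\lambda\alpha\|d\|^2+\frac12\lambda^2\|d\|^2$ for $\lambda\in[0,1]$. This proves the first claim. The formulas for $x^+$ and $y^+$ follow from (5). Finally, $v^+-v=\alpha d-A^TAd$, where $\alpha d=-\nabla f(x)-\tau s$ and $A^TAd=A^T(Ap-b)-\nabla f(x)$. □

Without the term $\tau s$, the last recursion in (6) is the linearized Bregman method [28]. This identity is in the spirit of the duality between conditional gradient and mirror descent methods [2].

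## 3 Convergence analysis

### 3.1 Auxiliary results

We assume that $\psi$ is convex and 1-Lipschitz, and that the following conditions hold for some $\bar x\in\mathbb R^n$ and $\kappa\ge1$.

- **(A1)** $\kappa^{-2}I\preceq AA^T\preceq I$.
- **(A2)** $\psi(z)-\psi(\bar x)\ge\kappa^{-1}\|z-\bar x\|-\kappa\|A(z-\bar x)\|$ for all $z$.
- **(A3)** $\psi(\bar x)-\psi(z)-\langle s,\bar x-z\rangle\le\kappa\|z-\bar x\|^2$ for all $z$ and all $s\in\partial\psi(z)$.
- **(A4)** $\|b-A\bar x\|\le\kappa\tau$ and $\|x^0-\bar x\|\le\kappa$.

Condition (A2) is a sharpness condition of the kind used in [10]. Condition (A3) expresses that the nonzero components of $\bar x$ are not small; see Lemma 6.

Fix $\theta\ge32\kappa^7$. In Sections 3.1 and 3.2, the positive constants $c,C$ depend only on $\kappa$ and $\theta$, and $\tau\le\tau_0(\kappa,\theta)$ is sufficiently small. Put

$$E(z)=\|z-\bar x\|,\qquad e^k=p_\alpha(x^k)-\bar x,\qquad Y=2\kappa^2.$$

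**Lemma 2** *For all $z$,*

$$\frac\tau\kappa E(z)-\frac32\kappa^2\tau^2\le\phi(z)-\tau\psi(\bar x)\le\frac12\|Az-b\|^2+\tau E(z). \tag{7}$$

*Proof* The upper bound follows from the Lipschitz property. Let $r=\|Az-b\|$. By (A2) and (A4), the middle term is at least $\frac12r^2-\kappa\tau r-\kappa^2\tau^2+\tau E(z)/\kappa$. Minimizing over $r$ gives the lower bound. □

In particular, (1) has a minimizer, and every minimizer $x^*$ satisfies $E(x^*)\le2\kappa^3\tau$.

**Lemma 3** *The iterates of Algorithm 1 have the following properties.*

*(i) If $\|y^k\|>Y$, then step $k$ is short and $\|y^{k+1}\|\le(1-1/Y)\|y^k\|$. If $\|y^k\|\le Y$ and step $k$ is short, then $\|y^{k+1}\|\le Y$.*

*(ii) $E(x^l)\le8\kappa^5(E(x^k)+\tau)$ whenever $l\ge k$. In particular, $E(x^l)\le\theta/(2\kappa)$ for all $l$.*

*Proof* Suppose that $\|y\|>Y$. By (5) and (A1),

$$\|Ap-b\|=\|Ad-\tau y\|\ge(\theta/Y-\tau)\|y\|.$$

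Acceptance of the unit step requires $\phi(p)\le\phi(x)$, and hence

$$\|Ap-b\|^2\le\tau^2\|y\|^2+2\tau\|d\|. \tag{8}$$

Since $\|d\|\le2\theta\|y\|\le\theta\|y\|^2$, these inequalities are incompatible for small $\tau$. Thus the step is short. For any short step, (6) gives $\|y^+\|\le(1-2/Y)\|y\|+1$. This proves (i).

Let $k'\ge k$ be the first index with $\|y^{k'}\|\le Y$. By (i) and (6),

$$\sum_{k\le i<k'}\|x^{i+1}-x^i\|\le2\tau\sum_{k\le i<k'}\|y^i\|\le2Y\tau\|y^k\|\le4\kappa^2\big(E(x^k)+\kappa\tau\big).$$

Hence $E(x^l)\le5\kappa^2E(x^k)+4\kappa^3\tau$ for $k\le l\le k'$. For $l\ge k'$, monotonicity and (7) give

$$E(x^l)\le\kappa\big(E(x^{k'})+\tfrac12Y^2\tau+\tfrac32\kappa^2\tau\big)\le8\kappa^5\big(E(x^k)+\tau\big).$$

Taking $k=0$ yields $E(x^l)\le16\kappa^6\le\theta/(2\kappa)$. □

Although $A$ has a null space, the error of the subproblem solution stays away from it.

**Lemma 4** *If $\|y^k\|\le Y$, then $\|e^k\|\le6\kappa^3\|Ae^k\|$.*

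*Proof* We omit the index $k$. By (A2) and $s\in\partial\psi(p)$,

$$\langle s,e\rangle\ge\psi(p)-\psi(\bar x)\ge\kappa^{-1}\|e\|-\kappa\|Ae\|.$$

On the other hand, (5) and Lemma 3(ii) give

$$\langle s,e\rangle=\langle y,Ae\rangle+\frac{\langle x-\bar x,e\rangle-\|e\|^2}{\theta}\le Y\|Ae\|+\frac{\|e\|}{2\kappa}.$$

Therefore $\|e\|\le2\kappa(\kappa+Y)\|Ae\|\le6\kappa^3\|Ae\|$. □

### 3.2 Rate of convergence

Our target is

$$E(x^l)\le C\tau\qquad\text{and}\qquad\phi(x^l)-\phi^*\le C\tau^2. \tag{9}$$

The next proof uses the dual objective of the linearized Bregman method, as in [20].

**Lemma 5** *There is an integer $N\le C\log(1/\tau)$ with the following property. If $k\ge N_0$ and the $N$ steps preceding $x^k$ are short, then (9) holds for all $l>k$.*

*Proof* Define

$$V(v)=\max_z\Big\{\langle v,z-\bar x\rangle-\theta\big(\psi(z)-\psi(\bar x)\big)-\tfrac12\big(\|z\|^2-\|\bar x\|^2\big)\Big\}.$$

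The maximizer is $p=\operatorname{prox}_{\theta\psi}(v)$, so $\nabla V(v)=p-\bar x=e$ is 1-Lipschitz. Substituting $v=p+\theta s$ gives

$$V(v)=\theta\big[\psi(\bar x)-\psi(p)-\langle s,\bar x-p\rangle\big]+\tfrac12\|e\|^2.$$

By convexity and (A3),

$$\tfrac12\|e\|^2\le V(v)\le(\theta\kappa+\tfrac12)\|e\|^2. \tag{10}$$

For a short step, (6) reads $v^+=v-A^TAe+\zeta$, where $\zeta=A^T(b-A\bar x)-\tau s$ and $\|\zeta\|\le2\kappa\tau$. Consequently,

$$\begin{aligned}V(v^+)&\le V(v)-\|Ae\|^2+\tfrac12\|A^TAe\|^2+\langle(I-A^TA)e,\zeta\rangle+\tfrac12\|\zeta\|^2\\&\le V(v)-\tfrac12\|Ae\|^2+\|e\|\|\zeta\|+\tfrac12\|\zeta\|^2.\end{aligned}$$

If $\|y\|\le Y$, then Lemma 4, Young's inequality and (10) yield

$$V(v^+)\le(1-c)V(v)+C\tau^2. \tag{11}$$

Every iterate has $\|y\|\le C/\tau$ by Lemma 3(ii). Thus $O(\log(1/\tau))$ short steps bring $\|y\|$ below $Y$, and further short steps keep it there. At that point $V\le C$, by (5) and (10). By (11), another $O(\log(1/\tau))$ short steps give $V\le C\tau^2$. For a suitable $N$, we therefore have $\|y^k\|\le Y$ and $\|e^k\|\le C\tau$.

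Write $p=p_\alpha(x^k)$ and $E=E(x^k)$. From (7) and $E\le\theta/(2\kappa)$,

$$\phi(x^k)-\phi(p)\ge\frac{\tau E}{\kappa}-C\tau^2,\qquad \frac\gamma2\alpha\|d^k\|^2\le\frac\tau\theta\big(E^2+\|e^k\|^2\big)\le\frac{\tau E}{2\kappa}+C\tau^3.$$

Hence either the unit step is accepted or $E\le C\tau$. In both cases, (7) and monotonicity give $\phi(x^{k+1})\le\tau\psi(\bar x)+C\tau^2$. The same bound holds for all later iterates, and (7) implies (9). □

**Theorem 1** *Let $\psi$ be convex and 1-Lipschitz, let (A1)–(A4) hold, and let $\theta\ge32\kappa^7$. There are $C,\tau_0>0$, depending only on $\kappa$ and $\theta$, such that Algorithm 1 has the following properties for $\tau\le\tau_0$.*

*(i) If $N_0\ge C\log(1/\tau)$, then (9) holds for all $l>N_0$.*

*(ii) If $N_0=0$, then for every integer $j\ge1$,*

$$E(x^l)\le C\tau^{1-2^{-j}}\qquad\text{for all } l\ge Cj\log(1/\tau).$$

*Moreover, (9) holds for all $l\ge C\log(1/\tau)\log\log(1/\tau)$.*

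*Proof* Part (i) is Lemma 5 with $k=N_0$.

For (ii), divide the first $j(N+1)$ steps into $j$ blocks of equal length. If a block begins with $N$ short steps, Lemma 5 applies. Otherwise at least $j$ unit steps occur.

Let $E_i$ be the error just after the $i$th unit step, let $E_0=E(x^0)$, and put $a_i=1+E_i/\tau$. Suppose that the next unit step is taken from $x$. By Lemma 3, $\|y\|\le Y$ and $E(x)\le C\tau a_i$. Lemma 4, (A4) and (8) then give

$$\|e\|^2\le C\big(\|Ap-b\|^2+\tau^2\big)\le C\big(\tau^2a_i+\tau\|e\|\big).$$

Since $E_{i+1}=\|e\|$, we obtain $a_{i+1}\le C\sqrt{a_i}$. Thus $a_j\le C^2a_0^{2^{-j}}$, where $a_0\le2\kappa/\tau$. Lemma 3(ii) extends the resulting bound to all later iterates.

Taking $j=\lceil\log_2\log(1/\tau)\rceil$ gives $E(x^l)\le C\tau$, and (7) gives the bound on the objective. □

### 3.3 ℓ₂-ℓ₁ problems

The next lemma gives a bound of the form (A3) for the ℓ₁, group-ℓ₂ and total variation regularizers.

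**Lemma 6** *Let $\psi(x)=\sum_i\|D_ix\|$ for matrices $D_i$. For all $z$ and $s\in\partial\psi(z)$,*

$$\psi(\bar x)-\psi(z)-\langle s,\bar x-z\rangle\le2\sum_{i:\,D_i\bar x\ne0}\frac{\|D_i(z-\bar x)\|^2}{\|D_i\bar x\|}.$$

*Proof* Write $s=\sum_iD_i^Tu_i$, where $\|u_i\|\le1$ and $\langle u_i,D_iz\rangle=\|D_iz\|$. The left side equals $\sum_i(\|D_i\bar x\|-\langle u_i,D_i\bar x\rangle)$. Consider one term, with $a=D_i\bar x\ne0$ and $a'=D_iz$.

If $\langle a,a'\rangle\le0$, then $\|a-a'\|\ge\|a\|$ and the term is at most $2\|a\|$. Otherwise the angle $\omega$ between $a$ and $a'$ is acute, and the term equals $\|a\|(1-\cos\omega)\le\|a\|\sin^2\omega\le\|a-a'\|^2/\|a\|$. □

From now on $\psi=\|\cdot\|_1$, and we work in the following *Gaussian model*. The entries of $A$ are independent $N(0,1/(4n))$ variables, and $m/n\to\delta\in(0,1)$. The signal $\bar x$ is deterministic, and its proportion of nonzero entries tends to $\nu\in(0,1)$. With $G$ standard normal, we assume

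$$\delta>\min_{t\ge0}\big\{\nu(1+t^2)+(1-\nu)\,\mathbb E(|G|-t)_+^2\big\}. \tag{12}$$

The right side is the Donoho-Tanner threshold [1, 13]. Below it, ℓ₁ minimization fails to recover $\bar x$ w.h.p., even without noise. The ratios $\delta=1/4$ and $\nu=160/4096$ used in [18] satisfy (12).

**Theorem 2** *In the Gaussian model, let the nonzero entries of $\bar x$ have magnitudes in $[1,B]$. There are $\theta,C,\tau_0>0$, depending only on $\delta,\nu,B$, such that the following holds w.h.p., simultaneously for all $\tau\le\tau_0$, $b$ and $x^0$ with*

$$\|b-A\bar x\|\le B\tau\sqrt n,\qquad\|x^0-\bar x\|\le B\sqrt n.$$

*Algorithm 1 with $N_0=\lceil C\log(1/\tau)\rceil$ satisfies*

$$\|x^k-\bar x\|\le C\tau\sqrt n,\qquad\phi(x^k)-\phi^*\le C\tau^2n$$

*for all $k>N_0$. With $N_0=0$, the same bounds hold for all $k\ge C\log(1/\tau)\log\log(1/\tau)$.*

*Proof* The extreme singular values of $A$ converge to $(1\pm\sqrt\delta)/2$; see [11]. Hence w.h.p.

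$$\sigma^2I\preceq AA^T\preceq I,\qquad\sigma=(1-\sqrt\delta)/4. \tag{13}$$

We next follow the Gaussian width argument of [9]. Gordon's theorem [14] states that, for a closed subset $T$ of the unit sphere and a standard Gaussian vector $g$,

$$2\sqrt n\,\min_{e\in T}\|Ae\|\ge\sqrt{m-1}-\mathbb E\max_{e\in T}\langle g,e\rangle-u$$

with probability at least $1-e^{-u^2/2}$.

Choose $t$ for which the expression in braces in (12) has a value $\delta'<\delta$. Choose $c_1>0$ with $\sqrt{\delta'}+tc_1<\sqrt\delta$. Let $T$ consist of the unit vectors $e$ such that $\langle s,e\rangle\le c_1\sqrt n$ for every $s\in\partial\|\bar x\|_1$. For $e\in T$,

$$\langle g,e\rangle\le\operatorname{dist}(g,t\,\partial\|\bar x\|_1)+tc_1\sqrt n.$$

The expected squared distance is $(\delta'+o(1))n$. Thus w.h.p. $\|Ae\|\ge c_2$ on $T$, for some $c_2>0$.

If $e/\|e\|\notin T$, then $\|\bar x+e\|_1-\|\bar x\|_1\ge c_1\sqrt n\|e\|$. If $e/\|e\|\in T$, this difference is at least $-\sqrt n\|e\|$, and $\|e\|\le\|Ae\|/c_2$. In both cases,

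$$\|\bar x+e\|_1-\|\bar x\|_1\ge c_1\sqrt n\,\|e\|-\frac{1+c_1}{c_2}\sqrt n\,\|Ae\|. \tag{14}$$

Now divide $x$ and $b$ by $\sqrt n$, and $\phi$ by $n$. This leaves $\tau$ and Algorithm 1 unchanged, and replaces $\psi$ by the 1-Lipschitz function $\|\cdot\|_1/\sqrt n$. By (13), (14) and Lemma 6, conditions (A1)–(A4) hold with $\kappa$ depending only on $\delta,\nu,B$. Theorem 1 applies. □

*Remark 2* The point $x^0=0$ is admissible. So is the least-norm solution $x^0=P\bar x$ when $b=A\bar x$. From either point, FISTA [5] with bounded stepsizes needs $\Omega(\tau^{-1/2})$ iterations to reach the accuracy of Theorem 2. Indeed, $Q\nabla f=0$ and the extrapolation coefficients lie in $[0,1]$, so

$$\|Q(x^{k+1}-x^k)\|\le\|Q(x^k-x^{k-1})\|+C\tau\sqrt n.$$

Hence $\|Qx^k\|\le C\tau k^2\sqrt n$, whereas $\|Q\bar x\|\ge c\sqrt n$ w.h.p.

## 4 Lower bound for the arc search

In this section we show that no choice of stepsizes lets an arc search match Theorem 2.

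**Theorem 3** *In the Gaussian model, let $\bar x\in\{0,\pm1\}^n$, $b=A\bar x$ and $x^0=P\bar x$. There are $c,\tau_0>0$, depending only on $\delta$ and $\nu$, such that the following holds w.h.p. for each fixed $\tau\le\tau_0$ and each fixed $\alpha_{\min}>0$. Every sequence $x^{k+1}=p_{\alpha_k}(x^k)$ with $\alpha_k\ge\alpha_{\min}$ satisfies*

$$\|x^k-\bar x\|\ge\tfrac12\|x^0-\bar x\|\qquad\text{and}\qquad\phi(x^k)\ge(1+c)\phi^*$$

*(i) for all $k\le c\tau^{-1/3}$, if $\phi(x^i)\le\phi(x^0)$ for all $i$;*

*(ii) for all $k\le c\tau^{-1/2}$, if $\{\phi(x^i)\}$ is nonincreasing.*

The event in the theorem covers all sequences $\{\alpha_k\}$ at once, and rejected trial points are not counted. The safeguard $\alpha_{\min}$ may depend on $\tau$ in any way.

After changing the signs of columns, we may assume that $\bar x\in\{0,1\}^n$. We work on the event that (13) and (14) hold. Constants $c,C$ now depend only on $\delta$ and $\nu$. Put

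$$t_k=1/\alpha_k,\quad\theta_k=\tau t_k,\quad\Theta_k=\sum_{i<k}\theta_i,\quad r^k=Ax^k-b,\quad v^k=x^k-t_kA^Tr^k.$$

Then $x^{k+1}$ is obtained by soft thresholding $v^k$ at level $\theta_k$. Thus $x^{k+1}=v^k-\theta_ks^{k+1}$ with $s^{k+1}\in\partial\|x^{k+1}\|_1$. We also set $s^0=\operatorname{sign}(x^0)$. Since $QA^T=0$,

$$x^k=x^0-Q\sum_{i<k}\theta_is^{i+1}+P(x^k-\bar x),\qquad\|P(x^k-\bar x)\|\le\|r^k\|/\sigma. \tag{15}$$

Until the last part of the proof, $K$ and $t_0,\dots,t_{K-1}>0$ are deterministic and independent of $n$. Since $\phi(x^0)\le\tau n$, the hypotheses of the theorem imply, with room to spare,

$$\|r^k\|\le2\sqrt{\tau n}\qquad(k\le K), \tag{16}$$

and, in case (ii),

$$\phi(x^{k+1})\le\phi(x^k)+\tau^2n\qquad(k<K). \tag{17}$$

We shall see that these inequalities force $\Theta_K$ to be small.

### 4.1 A Gaussian representation

We use the conditioning technique from the analysis of message passing [4, 23].

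**Lemma 7** *On an enlarged probability space, there are independent standard Gaussian vectors $g^0,\dots,g^{K-1}\in\mathbb R^n$ such that, with*

$$W_k=\operatorname{span}\{\bar x,g^0,x^1,g^1,\dots,x^k,g^k\},$$

*the following hold for $k<K$.*

*(i) $x^0=\delta_n\bar x+\beta_ng^0$, where $\delta_n\to\delta$ and $\beta_n\to\beta:=\sqrt{\delta(1-\delta)\nu}$ in probability.*

*(ii) $v^k\in W_k$.*

*(iii) W.h.p., $\|r^{k+1}\|\ge c\operatorname{dist}(x^{k+1},W_k)$.*

*Proof* Write $A^TA=O^T\Lambda O$ and $P=O^T\Pi O$. Here $O$ is Haar distributed and independent of the diagonal matrix $\Lambda$, and $\Pi$ projects onto the first $m$ coordinates. Condition on $\Lambda$.

We reveal $O\bar x$ and then $O^T(\Pi O\bar x)=x^0$. For $k\ge1$, we reveal $Ox^k$ and then $O^T(\Lambda O(x^k-\bar x))=A^Tr^k$. These data determine $x^{k+1}$.

If such queries have revealed $O$ on a subspace $W$, then $O$ is conditionally a uniformly distributed isometry from $W^\perp$ onto $(OW)^\perp$. This follows from the invariance of Haar measure; see [23]. Each query to $O^T$ therefore reveals a uniformly distributed unit vector of $W^\perp$. If the query vector already lies in $OW$, we query a unit vector orthogonal to $OW$ instead.

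The revealed vector can be written as the normalized projection onto $W^\perp$ of a standard Gaussian vector $g^k$ independent of the past. Thus $O$ is known precisely on $W_k$ when $x^{k+1}$ is formed, and (ii) follows.

The component of $P\bar x$ along $\bar x$ has coefficient $\|P\bar x\|^2/\|\bar x\|^2\to\delta$. Its orthogonal component has squared norm $(\delta(1-\delta)+o(1))\|\bar x\|^2$. This proves (i).

Finally, let $U=\operatorname{range}(\Pi)\cap(OW_k)^\perp$, so that $\dim U\ge m-2K$. The projection of $O(x^{k+1}-\bar x)$ onto $U$ is $\operatorname{dist}(x^{k+1},W_k)$ times the projection of a uniform unit vector of $(OW_k)^\perp$. The squared norm of the latter projection tends to $\delta$. Together with (13), this proves (iii). □

Call $\bar x_j$ the *type* of the index $j$, and $(\bar x_j,s^0_j)$ its *class*. There are four classes. We say that $j$ is *fresh at time $k$* if $x^0_j,\dots,x^k_j$ are nonzero and have the same sign. For such an index, $s^i_j=s^0_j$ and $x^i_j=v^{i-1}_j-\theta_{i-1}s^0_j$ for $1\le i\le k$.

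Let $\xi_j=(g^0_j,\dots,g^{K-1}_j)$. Induction and Lemma 7(ii) give the following property.

> On the indices of one class that are fresh at time $k$, each vector of $W_k$ is an affine function of $\xi_j$. The linear part of this function is the same for all four classes.

For a class $a$ with sign $\varsigma$, let $\ell^a_0$ be the affine function representing $x^0$. Let $\ell^a_{k+1}$ be the function representing $v^k$, minus $\varsigma\theta_k$. The indices of class $a$ that are fresh at time $k$ are exactly the indices of its type for which $\xi_j$ lies in

$$\Omega^a_k=\{\xi\in\mathbb R^K:\ \varsigma\ell^a_i(\xi)>0,\ 0\le i\le k\}.$$

For these indices, $x^i_j=\ell^a_i(\xi_j)$ for all $i\le k$.

Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^K$, and let $\|\cdot\|_\Gamma$ be the norm of $L^2(\Gamma)$. By Lemma 7(i), w.h.p. $\Gamma(\Omega^a_0)\ge q$ for all classes, where $q>0$ depends only on $\delta$ and $\nu$.

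The coefficients of our affine functions are random, so we need a uniform law of large numbers. Boolean combinations of at most $K+4$ half-spaces form a Vapnik-Chervonenkis class [25]. Hence, for each type, the proportion of indices with $\xi_j\in\Omega$ is $\Gamma(\Omega)+o(1)$, uniformly over all such sets $\Omega$. We use this without further comment to pass between counts and measures. We also have $n^{-1}\sum_j\xi_j\xi_j^T\to I$.

For every nonzero affine function $\ell$ and every $\eta>0$,

$$\Gamma(|\ell|\le\eta\|\ell\|_\Gamma)\le C\eta. \tag{18}$$

Indeed, a normal law with second moment one has density bounded by an absolute constant on $[-\frac12,\frac12]$.

Now suppose that $\Gamma(\Omega^a_k)\ge q/2$, and that a vector $z$ equals $\ell(\xi_j)$ on the corresponding fresh indices. By (18), at least $cn$ of its entries have magnitude at least $c\|\ell\|_\Gamma$. Therefore

$$\|\ell\|_\Gamma\le C\|z\|/\sqrt n. \tag{19}$$

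### 4.2 Sign changes

The first lemma shows that a step can change many signs only by producing a large residual.

**Lemma 8** *For every sufficiently small constant $\vartheta>0$ and every sufficiently small $\tau$, depending on $\vartheta$, the following holds w.h.p. Suppose that (16) holds, $\Theta_{k+1}\le2\vartheta$ and $\Gamma(\Omega^a_k)\ge3q/4$. Then $\mu=\Gamma(\Omega^a_k\setminus\Omega^a_{k+1})$ satisfies*

$$\mu\le C(\theta_k+\sqrt\tau)\qquad\text{and}\qquad\mu\le C\sqrt\tau+C\big(\|r^{k+1}\|^2/n\big)^{1/3}. \tag{20}$$

*Proof* We omit $a$ and treat a positive class, the other case being symmetric. By (15) and (16),

$$\|x^i-x^0\|\le3\vartheta\sqrt n\quad(i\le k+1),\qquad\|x^{k+1}-x^k\|\le C(\theta_k+\sqrt\tau)\sqrt n.$$

An index that ceases to be fresh at this step has $|x^{k+1}_j-x^0_j|\ge|x^0_j|$. At most $C\vartheta^{2/3}n$ indices have $|x^0_j|\le\vartheta^{2/3}$, and at most $9\vartheta^{2/3}n$ have $|x^{k+1}_j-x^0_j|>\vartheta^{2/3}$. For small $\vartheta$, it follows that $\Gamma(\Omega_{k+1})\ge q/2$. By (19),

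$$\|\ell_i-\ell_0\|_\Gamma\le C\vartheta\quad(i=k,k+1),\qquad\Delta:=\|\ell_{k+1}-\ell_k\|_\Gamma\le C(\theta_k+\sqrt\tau).$$

For small $\vartheta$, both $\ell_k$ and $\ell_{k+1}$ thus have standard deviation at least $\beta/2$ under $\Gamma$. Moreover, $\|\ell_k\|_\Gamma\le C$ and $\Delta\le\beta/4$.

Write $\ell_{k+1}=\chi\ell_k+\ell'$, where the linear part of $\ell'$ is orthogonal to that of $\ell_k$. Then $|\chi-1|\le2\Delta/\beta\le\frac12$ and $\|\ell'\|_\Gamma\le C\Delta$. On $\Omega_k\setminus\Omega_{k+1}$ we have $0<\ell_k\le2|\ell'|$. Under $\Gamma$, the function $\ell_k$ is independent of $\ell'$ and has bounded density. Hence $\mu\le C\Delta$, which is the first bound in (20).

For the second bound, we may assume that $\mu$ exceeds a large multiple of $\sqrt\tau$. The first bound then gives $\theta_k\ge c\mu$. On the indices that are fresh at time $k$, soft thresholding reads

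$$x^{k+1}_j=\ell_{k+1}(\xi_j)+\min\{(-\ell_{k+1}(\xi_j))_+,\,2\theta_k\}. \tag{21}$$

Let $w\in W_k$ be nearest to $x^{k+1}$, and put $\iota=\|x^{k+1}-w\|/\sqrt n$. On the same indices, write $w_j=(\ell_{k+1}+\ell)(\xi_j)$ with $\ell$ affine. The last term of (21) vanishes on $\Omega_{k+1}$, so (19) gives $\|\ell\|_\Gamma\le C\iota$.

Choose $h=c'\mu$, with the constant $c'$ so small that $h\le2\theta_k$ and $\Gamma(|\ell_{k+1}|\le h)\le\mu/2$. If $\|\ell\|_\Gamma^2\ge\mu h^2/16$, then $\iota^2\ge c\mu^3$.

Otherwise, Chebyshev's inequality gives $\Gamma(|\ell|>h/2)\le\mu/4$. There is then a subset of $\Omega_k\setminus\Omega_{k+1}$, of measure at least $\mu/4$, on which $\ell_{k+1}<-h$ and $|\ell|\le h/2$. At the corresponding indices, (21) gives $x^{k+1}_j-w_j\ge h/2$. Again $\iota^2\ge c\mu^3$.

In both cases, Lemma 7(iii) yields the second bound. □

The second lemma will show that the iterates cannot move far while the subgradients remain nearly constant on the classes.

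**Lemma 9** *For each $\vartheta>0$, there is $c_*=c_*(\delta,\nu,\vartheta)>0$ such that the following holds w.h.p. Let $\omega\in[0,1/\vartheta]$ and $\Theta\in[0,\vartheta]$. Let $z\in[-1,1]^n$ be constant on each class, with $\|z\|\ge\nu\sqrt n/8$. Then $u=\omega x^0-Q(\omega\Theta s^0+z)$ satisfies*

$$\|u\|_1-\langle z,u\rangle\ge c_*n.$$

*Proof* The parameters are $\omega$, $\Theta$ and the four values of $z$. They range over a compact set, on which $D_n=(\|u\|_1-\langle z,u\rangle)/n$ is Lipschitz uniformly in $n$. We first compute the limit of $D_n$ for fixed parameters.

Let $\bar X$ be a Bernoulli variable with mean $\nu$, and let $G,G'$ be standard normal, all independent. Put $X=\delta\bar X+\beta G$ and $S=\operatorname{sign}X$. Let $Z$ be the value of $z$ on the class $(\bar X,S)$. Decompose in $L^2$

$$\omega\Theta S+Z=b_1\bar X+b_2X+Z_\perp,$$

where $Z_\perp$ is orthogonal to $\bar X$ and $X$.

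We have $Q\bar x=\bar x-x^0$ and $Qx^0=0$. Given $x^0$, the restriction of $P$ to $\{\bar x,x^0\}^\perp$ is a uniformly random projector of rank $m-1$. Thus, for a vector $\zeta$ in that subspace that is determined by $x^0$,

$$Q\zeta=(1-\delta)\zeta+\sqrt{\delta(1-\delta)}\,\frac{\|\zeta\|}{\sqrt n}\,g'+o(\|\zeta\|),$$

where $g'$ is standard Gaussian and independent of $x^0$. It follows that $D_n\to D:=\mathbb E(|U|-ZU)$ in probability, where

$$U=\omega X-b_1(\bar X-X)-(1-\delta)Z_\perp-\big(\delta(1-\delta)\,\mathbb EZ_\perp^2\big)^{1/2}G'.$$

By the Lipschitz property, the convergence is uniform and $D$ is continuous. Also $\|z\|^2/n\to\mathbb EZ^2$ uniformly. By compactness, it suffices to show that $D=0$ implies $Z=0$.

If $D=0$, then $Z=\operatorname{sign}U$ almost surely on $\{U\ne0\}$. If $Z_\perp\ne0$, then $U$ takes both signs given $(\bar X,X)$, whereas $Z$ is determined by $(\bar X,X)$. Hence $Z_\perp=0$. Since $\omega\Theta S+Z$ takes finitely many values, $b_2=0$ as well. Therefore

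$$Z=b_1\bar X-\omega\Theta S,\qquad U=(\omega+b_1)X-b_1\bar X.$$

On $\{\bar X=0\}$ we have $Z\ne S$, which forces $\omega+b_1\le0$. If $b_1<0$, consider the event that $\bar X=1$ and $X$ is positive and small. There $U>0$ and $Z<0$, a contradiction. Thus $b_1=\omega=0$, and $Z=0$. □

### 4.3 Proof of Theorem 3

Fix $\vartheta\le\sqrt{(1-\delta)\nu}/4$ small enough for Lemma 8, and let $c_*$ be given by Lemma 9. We shall choose a small $\varepsilon\le\min\{q/4,1/8\}$, then the constant $c$ of the theorem, and then $\tau_0$. Put $K=\lfloor c\tau^{-1/3}\rfloor$ in case (i) and $K=\lfloor c\tau^{-1/2}\rfloor$ in case (ii).

We first consider fixed stepsizes with $\Theta_K\ge\vartheta$. We assume (16), and also (17) in case (ii), and derive a contradiction w.h.p.

*Step 1: few indices lose freshness.* We sum (20) over the steps with $\Theta_{k+1}\le2\vartheta$. In case (i), (16) bounds the sum by $CK\tau^{1/3}$.

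In case (ii), a step with $\theta_k<\sqrt\tau$ contributes at most $C\sqrt\tau$. If $\theta_k\ge\sqrt\tau$, then $t_k\ge2/\sigma^2$ for small $\tau$. The identity

$$r^{k+1}=(I-t_kAA^T)r^k-\theta_kAs^{k+1}$$

and (16) give $t_k\|r^k\|\le C\theta_k\sqrt n$. Hence $\|r^k\|\le C\tau\sqrt n$ and $\|x^{k+1}-x^k\|\le C\theta_k\sqrt n$. By (17),

$$\|r^{k+1}\|^2\le\|r^k\|^2+2\tau\sqrt n\,\|x^{k+1}-x^k\|+2\tau^2n\le C\tau\theta_kn.$$

Hölder's inequality now bounds the sum by $CK\sqrt\tau+C(K^2\tau)^{1/3}$.

In either case the bound is at most $\varepsilon$ if $c$ is small. Since $\varepsilon\le q/4$, induction on $k$ justifies each use of Lemma 8. Thus, whenever $\Theta_k\le2\vartheta$, at most $3\varepsilon n$ indices are not fresh at time $k$, and

$$\Gamma(\Omega^a_0\setminus\Omega^a_k)\le\varepsilon,\qquad\|s^k-s^0\|\le4\sqrt{\varepsilon n}. \tag{22}$$

*Step 2: the step that reaches $\vartheta$.* Let $k$ be the first index with $\Theta_{k+1}\ge\vartheta$. We claim that there are $\Theta\in[0,\vartheta]$, $\theta\ge\vartheta$ and a vector $z\in[-1,1]^n$, constant on each class, such that

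$$\|s^{k+1}-z\|\le\eta\sqrt n,\qquad\|x^{k+1}-x^0+Q(\Theta s^0+\theta z)\|\le\theta\eta\sqrt n. \tag{23}$$

Here $\eta$ can be made arbitrarily small by choosing first $\varepsilon$ and then $\tau_0$ small.

*Case 1: $\theta_k\le\vartheta$.* Then $\Theta_{k+1}\le2\vartheta$. By (15), (16) and (22), we may take $z=s^0$, $\Theta=0$ and $\theta=\Theta_{k+1}$.

*Case 2: $\theta_k>\vartheta$.* Since $s^{k+1}=(v^k-x^{k+1})/\theta_k$, Lemma 7 and (16) provide $w\in W_k$ with $\|s^{k+1}-w\|\le C\sqrt{\tau n}/\vartheta$. On the indices of class $a$ that are fresh at time $k$, write $w_j=L(\xi_j)+w_a$. The linear function $L$ is common to all classes. We show that it is small, and may assume $L\ne0$.

Take the positive class $a$ of type zero. Its initial region $H=\Omega^a_0$ is a half-space through the origin. Since $|s^{k+1}_j|\le1$, at most $C\tau n/\vartheta^2$ indices have $|w_j|\ge2$. With (22), this gives, for small $\tau$,

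$$\Gamma\big(H\cap\{|L+w_a|\ge2\}\big)\le2\varepsilon. \tag{24}$$

The variable $\hat L=L/\|L\|_\Gamma$ is standard normal. By symmetry, $H$ contains half of the measure of each event determined by $|\hat L|$. In particular, $\Gamma(H\cap\{|\hat L|\le1\})>1/3$.

The condition $|L+w_a|<2$ confines $\hat L$ to an interval of length $4/\|L\|_\Gamma$. By (24), this interval meets $[-1,1]$. Applying (24) again, we obtain

$$\tfrac12\,\Gamma\big(|\hat L|>1+4/\|L\|_\Gamma\big)\le2\varepsilon.$$

Hence $\|L\|_\Gamma\to0$ as $\varepsilon\to0$.

On each class $a$, let $z$ equal $w_a$ truncated to $[-1,1]$. Using $n^{-1}\sum_j\xi_j\xi_j^T\to I$ for the fresh indices and $|s^{k+1}_j-z_j|\le2$ for the others, we get

$$\|s^{k+1}-z\|\le\big(C\sqrt\tau/\vartheta+2\|L\|_\Gamma+4\sqrt\varepsilon\big)\sqrt n.$$

Now (15), (16) and (22) give (23) with $\Theta=\Theta_k$ and $\theta=\theta_k$.

*Step 3: the contradiction.* Since $x^{k+1}=Px^{k+1}+Qx^k-\theta_kQs^{k+1}$, we have

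$$\|x^{k+1}\|_1=\langle s^{k+1},x^{k+1}\rangle\le\|s^{k+1}\|\big(\|Px^{k+1}\|+\|Qx^k\|\big)\le2\sqrt n\,\|s^{k+1}\|.$$

By (14) and (16), the left side is at least $\nu n/2$. Thus $\|z\|\ge\nu\sqrt n/8$ when $\eta\le\nu/8$.

Let $u$ be the vector of Lemma 9 with $\omega=1/\theta$. Then $\|u\|\le(1/\vartheta+2)\sqrt n$, and (23) gives $\|u-x^{k+1}/\theta\|\le\eta\sqrt n$. Using $\|x^{k+1}\|_1=\langle s^{k+1},x^{k+1}\rangle$ once more, we obtain

$$\|u\|_1-\langle z,u\rangle\le2\sqrt n\,\|u-x^{k+1}/\theta\|+\|s^{k+1}-z\|\,\|u\|\le(4+1/\vartheta)\eta n.$$

For small $\eta$, this contradicts Lemma 9.

*Step 4: arbitrary stepsizes.* Fix $\tau$ and $\alpha_{\min}$. Soft thresholding is 1-Lipschitz in its argument and $\sqrt n$-Lipschitz in its threshold. By induction, $x^k/\sqrt n$ and $\phi(x^k)/n$, for $k\le K$, are therefore Lipschitz functions of $(t_0,\dots,t_{K-1})\in[0,1/\alpha_{\min}]^K$. The Lipschitz constants are independent of $n$.

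Consequently there is a finite grid of positive stepsizes, independent of $n$, with the following property. If a sequence satisfies the hypothesis of (i), rounding its stepsizes upward to the grid gives a sequence satisfying (16). Under the hypothesis of (ii), the rounded sequence also satisfies (17). Rounding upward does not decrease $\Theta_K$.

Apply Steps 1–3 to the finitely many grid sequences. It follows that, w.h.p., every sequence in the theorem has $\Theta_K<\vartheta$. Since $\|x^0-\bar x\|^2/n\to(1-\delta)\nu$, equation (15) gives, for $k\le K$,

$$\|x^k-x^0\|\le(\vartheta+2\sqrt\tau/\sigma)\sqrt n\le\tfrac12\|x^0-\bar x\|.$$

This proves the bound on the error. By (7), in the scaling of Theorem 2, we then have $\phi(x^k)\ge\tau\|\bar x\|_1+c\tau n$. Since $\phi^*\le\tau\|\bar x\|_1\le\tau n$, the bound on the objective follows. □

## 5 Conclusion

The two standard proximal line searches can have exponentially different complexities. On Gaussian ℓ₂-ℓ₁ problems with spike signals, monotone direction search solves the problem to error $O(\tau)$ in $O(\log(1/\tau))$ iterations, without continuation and throughout the interior of the recovery region. From the least-norm point of a noiseless problem in high dimension, every safeguarded arc search that respects the initial level set needs a number of iterations polynomial in $1/\tau$.

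The upper bound uses a constant $\alpha$ and a lower bound on the nonzero entries of the signal. It makes no claim about the BB rule, its constants are not optimized, and we have not tested it numerically. It remains open whether the exponents in Theorem 3 are sharp, and whether the monotone lower bound also holds from $x^0=0$.

## References

1. Amelunxen, D., Lotz, M., McCoy, M.B., Tropp, J.A.: Living on the edge: phase transitions in convex programs with random data. Inf. Inference **3**, 224–294 (2014)
2. Bach, F.: Duality between subgradient and conditional gradient methods. SIAM J. Optim. **25**, 115–129 (2015)
3. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
4. Bayati, M., Montanari, A.: The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory **57**, 764–785 (2011)
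5. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
6. Bertsekas, D.P.: On the Goldstein-Levitin-Polyak gradient projection method. IEEE Trans. Autom. Control **21**, 174–184 (1976)
7. Birgin, E.G., Martínez, J.M., Raydan, M.: Nonmonotone spectral projected gradient methods on convex sets. SIAM J. Optim. **10**, 1196–1211 (2000)
8. Bok, J., Altschuler, J.M.: Accelerating proximal gradient descent via silver stepsizes. arXiv:2412.05497 (2024)
9. Chandrasekaran, V., Recht, B., Parrilo, P.A., Willsky, A.S.: The convex geometry of linear inverse problems. Found. Comput. Math. **12**, 805–849 (2012)
10. Colbrook, M.J.: WARPd: a linearly convergent first-order primal-dual algorithm for inverse problems with approximate sharpness conditions. SIAM J. Imaging Sci. **15**, 1539–1575 (2022)
11. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland (2001)
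12. Donoho, D.L., Maleki, A., Montanari, A.: Message-passing algorithms for compressed sensing. Proc. Natl. Acad. Sci. USA **106**, 18914–18919 (2009)
13. Donoho, D.L., Tanner, J.: Counting faces of randomly projected polytopes when the projection radically lowers dimension. J. Am. Math. Soc. **22**, 1–53 (2009)
14. Gordon, Y.: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In: Geometric Aspects of Functional Analysis. Lecture Notes in Math. **1317**, 84–106 (1988)
15. Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)
16. Hager, W.W., Phan, D.T., Zhang, H.: Gradient-based methods for sparse recovery. SIAM J. Imaging Sci. **4**, 146–165 (2011)
17. Hale, E.T., Yin, W., Zhang, Y.: Fixed-point continuation for ℓ₁-minimization: methodology and convergence. SIAM J. Optim. **19**, 1107–1130 (2008)
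18. Huang, Y., Liu, H.: A Barzilai-Borwein type method for minimizing composite functions. Numer. Algor. **69**, 819–838 (2015)
19. Jeong, Y., Hong, Y.: Silver rate is sharp for gradient descent. arXiv:2611.30100 (2026)
20. Lai, M.J., Yin, W.: Augmented ℓ₁ and nuclear-norm models with a globally linearly convergent algorithm. SIAM J. Imaging Sci. **6**, 1059–1091 (2013)
21. Oymak, S.: Provable super-convergence with a large cyclical learning rate. IEEE Signal Process. Lett. **28**, 1645–1649 (2021)
22. Oymak, S., Recht, B., Soltanolkotabi, M.: Sharp time-data tradeoffs for linear inverse problems. IEEE Trans. Inf. Theory **64**, 4129–4158 (2018)
23. Rangan, S., Schniter, P., Fletcher, A.K.: Vector approximate message passing. IEEE Trans. Inf. Theory **65**, 6664–6684 (2019)
24. Tseng, P., Yun, S.: A coordinate gradient descent method for nonsmooth separable minimization. Math. Program. **117**, 387–423 (2009)
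25. Vapnik, V.N., Chervonenkis, A.Ya.: On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. **16**, 264–280 (1971)
26. Wright, S.J., Nowak, R.D., Figueiredo, M.A.T.: Sparse reconstruction by separable approximation. IEEE Trans. Signal Process. **57**, 2479–2493 (2009)
27. Xiao, L., Zhang, T.: A proximal-gradient homotopy method for the sparse least-squares problem. SIAM J. Optim. **23**, 1062–1091 (2013)
28. Yin, W., Osher, S., Goldfarb, D., Darbon, J.: Bregman iterative algorithms for ℓ₁-minimization with applications to compressed sensing. SIAM J. Imaging Sci. **1**, 143–168 (2008)
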